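# The Optimal Perturbation Bound for Isometric Manifold Learning under Errors of Small Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For principal component analysis, Wedin's theorem bounds the error of the recovered subspace by the spectral norm of the error matrix, whatever the structure of the errors and whatever the ambient dimension. We determine the corresponding bound for isometric manifold learning. The $n$ parameters sample a bounded, connected $d$-dimensional domain evenly down to a scale $h$. The domain satisfies an exterior ball condition, and a neighborhood of it is mapped isometrically into $\mathbb R^D$, $D>d$, with bounded $C^s$ norm ($s\ge2$) and no near self-intersection. The error matrix is arbitrary, subject to having spectral norm at most $\sigma\sqrt n$. For small $\sigma$ and $h$, we find the least achievable worst-case angle between the estimated and the true invariant subspace, up to constants independent of $n$, $D$, $\sigma$ and $h$. For $s=2$ it is $\min\{\sqrt D\,\sigma,\ \sigma^{4/(d+4)}\}+h^2$. The noise term is linear in $\sigma$, uniformly in $D$, if and only if $s>2+d/2$. For fixed $d$, $s$ and regularity constants, the bound is attained in polynomial time by an algorithm that keeps the global step of local tangent space alignment and replaces its local step.

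*Key words:* manifold learning, dimension reduction, matrix perturbation analysis, spectral norm, alignment matrix, worst-case optimality

## 1 Introduction

Manifold learning looks for parameters $x_1,\dots,x_n\in\mathbb R^d$ behind observations $y_i=f(x_i)+\varepsilon_i\in\mathbb R^D$, where $f$ is an unknown local isometry. Let $X$ and $E$ be the matrices whose rows are the centered $x_i$ and the $\varepsilon_i$. Huo and Smith [14] proposed to judge an algorithm by the angle between the column space $\mathcal R(X)$ and its estimate, in the worst case over the errors. They bounded this angle for local tangent space alignment (LTSA) [26]. Their bound requires every error to be small compared with the radius of a neighborhood. It also carries a factor $\sqrt D$, and it rests on a hypothesis about an eigenvalue $\ell_{\min}$ which they leave open.

When $f$ is linear, the question has a much stronger answer. Suppose only that

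$$\|E\|_2\le\sigma\sqrt n. \tag{1.1}$$

This says that the errors have root mean square at most $\sigma$ in each direction. They may be biased, dependent, or chosen by an adversary who knows $f$. All of them may have length $\sigma\sqrt{\min(n,D)}$, which can far exceed the diameter of the signal. Even so, by Wedin's theorem [23], principal component analysis (PCA) recovers $\mathcal R(X)$ to within an angle $O(\sigma)$.

This paper finds what replaces that theorem when $f$ is nonlinear. Let $s\ge2$ be the smoothness of $f$, and let $h$ be the sampling scale. Put

$$s_*=2+\frac d2,\qquad N=\min\{D^{1/d},\ \sigma^{-2/(2s+d)}\},$$

$$\Lambda(N)=\begin{cases}N^{s_*-s},& s<s_*,\\ \log 2N,& s=s_*,\ d\text{ odd},\\ \sqrt{\log 2N},& s=s_*,\ d\text{ even},\\ 1,& s>s_*.\end{cases}$$

Under the regularity and sampling conditions of Section 2, with a fixed and sufficiently large regularity constant, and for small $\sigma$ and $h$, we prove that

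$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \|\tan(\mathcal R(\widetilde X),\mathcal R(X))\|_2\ \asymp\ \omega:=\sigma\Lambda(N)+h^s. \tag{1.2}$$

The upper bound is Theorem 3.7, and the lower bound is Theorem 3.8. The constants do not depend on $n$, $D$, $\sigma$ or $h$. Within this model, three conclusions follow.

- The parametrization can be recovered consistently as $\sigma,h\to0$, however fast $D$ grows. Individual errors need not be small, and no hypothesis on $\ell_{\min}$ is needed.
- For $2\le s<s_*$, nonlinear dimension reduction is less stable than PCA. When $D$ is unrestricted, the noise term is $\sigma^{4(s-1)/(2s+d)}$, and no algorithm can improve the exponent.
- For $s>s_*$, it is as stable as PCA, up to a constant factor.

The threshold has a simple source. To first order, a displacement of a manifold changes its lengths only through inner products with the first and second derivatives of $f$. Condition (1.1) controls one direction at a time, so the effect is governed by the sum of the lengths of the Fourier coefficients of $\nabla^2f$. By Bernstein's theorem, this sum is bounded when $s-2>d/2$.

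The upper bound is attained by a new algorithm. LTSA itself can fail under (1.1) for arbitrarily small $\sigma$ (Section 2.2).

Section 2 gives the formulation and the algorithm, and Section 3 the perturbation analysis. Section 4 treats some particular kinds of error. Open questions and earlier work are discussed in Section 5, and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Statement and Illustration

We state the model in Section 2.1 and illustrate it in Section 2.2. Sections 2.3 and 2.4 list the remaining conditions. Section 2.5 defines the worst-case error, Section 2.6 fixes notation, and Section 2.7 describes the algorithm.

### 2.1 Model

Fix an integer $d\ge1$ and real numbers $s\ge2$ and $K\ge1$. We observe

$$y_i=f(x_i)+\varepsilon_i\in\mathbb R^D,\qquad i=1,\dots,n,$$

where $D>d$ and the $x_i$ lie in an unknown set $\Omega\subset\mathbb R^d$. In matrix form, $Y=F+E$, with one row per observation.

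**Condition 2.1 (Spectral Error Bound)** *$\|E\|_2\le\sigma\sqrt n$.*

### 2.2 Two Pedagogical Examples

*Nearest neighbors are unreliable.* Suppose that $|f|\le K$. Split the indices into $p$ groups of equal size, append $p$ coordinates, and add $3K$ to the $j$th new coordinate of each observation in the $j$th group. Condition 2.1 holds with $\sigma=3K/\sqrt p$, which is small for large $p$. Yet no nearest-neighbor set of size $k\le n/p$ meets two groups. The LTSA matrix therefore has a null space of dimension at least $p$, and the ISOMAP graph is disconnected.

*Length can be hidden.* The curve

$$t\mapsto(t,\ \sigma e^{\mathrm it},\ \sigma e^{2\mathrm it},\dots,\sigma e^{N\mathrm it}),\qquad 0\le t\le2\pi,$$

sampled on a fine grid, differs from a straight segment by a matrix satisfying Condition 2.1. Its curvature stays bounded up to $N\asymp\sigma^{-2/5}$. At that point its excess length is of order $\sigma^2N^3=\sigma^{4/5}$. This is the exponent in (1.2) for $d=1$ and $s=2$.

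### 2.3 Regularity of the Domain and of the Mapping $f$

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\nabla f$ for the Jacobian. Let $q=\lceil s\rceil-1$. Let $[g]_s$ be the Hölder constant, with exponent $s-q$, of the derivatives of $g$ of order $q$. The norm $\|g\|_{C^s}$ is the maximum of $[g]_s$ and the suprema of the derivatives of orders $0,\dots,q$. Thus $C^2$ means that the first derivatives are Lipschitz. Vector values are always measured in the Euclidean norm.

**Condition 2.2 (Domain)** *The set $\Omega\subset B(0,K)$ is connected and is the closure of its interior. For each $b\in\partial\Omega$ there is a unit vector $\nu$ such that $\langle x-b,\nu\rangle\le K|x-b|^2$ for all $x\in\Omega$.*

This exterior ball condition admits convex bodies, and also bounded domains with $C^2$ boundary, which may have holes.

**Condition 2.3 (Isometric Embedding)** *On the open $1/K$-neighborhood of $\Omega$, the mapping $f$ satisfies $\|f\|_{C^s}\le K$ and $\nabla f^T\nabla f=I_d$. Moreover, $|x-x'|\le K|f(x)-f(x')|$ for $x,x'\in\Omega$.*

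### 2.4 Sampling Density

**Condition 2.4 (Even Sampling)** *For all $x\in\Omega$ and $h\le\rho\le1$,*

$$n\rho^d/K\le\#\{i:x_i\in B(x,\rho)\}\le Kn\rho^d.$$

For example, take independent samples from a density that is bounded above and below on a Lipschitz domain. They satisfy this condition with high probability for some $h\asymp(\log n/n)^{1/d}$.

### 2.5 Invariant Subspaces and the Worst-Case Error

An *instance* is a choice of $n$, $\Omega$, $f$, $\{x_i\}$ and $E$ satisfying Conditions 2.1–2.4. Let $X$ be the $n\times d$ matrix of centered parameters. An *estimator* maps $Y$ to a $d$-dimensional subspace $\mathcal R(\widetilde X)$ of $\mathbb R^n$. As in [14], the loss is the tangent of the largest principal angle. We set

$$\mathcal E(\sigma,D,h)=\inf_{\text{estimators}}\ \sup_{\text{instances}}\ \|\tan(\mathcal R(\widetilde X),\mathcal R(X))\|_2 .$$

### 2.6 More Notation

The algorithm has parameters $A$, $\theta$, $r$ and $m$, and the theorems assume that $0<\sigma,h\le c_0$. All five numbers depend only on $(d,s,K)$. We fix $A$ and $\theta$ first, in the Appendix. Then we take $r$ small, then $m$ large, and finally $c_0$ small. Put $\eta=r^2$.

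Constants written $C$, $c$ or $O(\cdot)$ depend only on $(d,s,K)$. In the proofs they do not depend on $r$ or $m$. Constants hidden in $\lesssim$ and $\gtrsim$ may also depend on $r$ and $m$, and so in the end they too depend only on $(d,s,K)$.

We write $s_j(W)$ for the $j$th largest singular value of $W$. For $\beta\in\mathbb R^n$ we put $\|\beta\|_n=|\beta|/\sqrt n$.

### 2.7 Local Geodesic Alignment

The algorithm uses a bounded number of patches of fixed radius. A patch of this size is not close enough to its tangent plane, so it is flattened by means of geodesic distances.

**(1) Covering.** Center the $y_i$. Let $\Pi$ be the orthogonal projector onto the $\min(m,D)$ leading right singular vectors of $Y$, and put $z_i=\Pi y_i$. Call $i$ *dense* if at least $n\eta^d/(2K)$ of the $z_j$ lie within $5\eta$ of $z_i$. Choose a maximal set $\mathcal A$ of dense indices such that $|z_a-z_b|>r$ for distinct $a,b\in\mathcal A$. For $a\in\mathcal A$, let

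$$P_a=\{i:|z_i-z_a|\le4r\},\qquad P_a^+=\{i:|z_i-z_a|\le8r\}.$$

The *landmarks* of the patch are $L_a=\{j:|z_j-\bar z_a|\le\theta r\}$, where $\bar z_a$ is the mean of the $z_i$ over $P_a$.

**(2) Fitting.** For each $a$, let $V\in\mathbb R^{D\times d}$ contain the $d$ leading principal directions of $\{z_i:i\in P_a\}$. Put $u_i=V^T(y_i-z_a)$. Consider the maps

$$\phi(u)=z_a+Vu+\psi(u),$$

where $\psi:\mathbb R^d\to\mathcal R(V)^\perp$ is a trigonometric polynomial of degree at most $n^2$ in each variable, with $\|\psi\|_{C^s}\le A$. Among these maps, let $\widetilde\phi$ minimize the *spectral norm* of the matrix with rows $y_i-\phi(u_i)$, $i\in P_a^+$. This is a convex program.

**(3) Local coordinates.** Let $\delta(u,u')$ be the least length of $\widetilde\phi\circ\gamma$ over curves $\gamma$ from $u$ to $u'$. Form

$$\Delta=\big(\delta(u_i,u_j)^2\big)_{i\in P_a,\ j\in L_a},$$

and center its rows and columns. Let $\widetilde Q_a$ be the orthogonal projector onto the span of $\mathbf 1$ and the $d$ leading left singular vectors of the centered matrix.

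**(4) Alignment.** Let $P=\bigcup_aP_a$, and let $S_a$ be the selection matrix of $P_a$ in $P$. The matrix

$$\widetilde M=\sum_{a\in\mathcal A}S_a(I-\widetilde Q_a)S_a^T$$

annihilates $\mathbf 1$. The columns of $\widetilde X$ are orthonormal eigenvectors for its $d$ smallest eigenvalues on $\mathbf 1^\perp$, extended by zero outside $P$.

Step (4) is the global step of LTSA. The algorithm uses $d$, $s$ and $K$, but not $\sigma$, $h$ or $\Omega$.

## 3 Perturbation Analysis

We treat the covering in Section 3.1, the local step in Section 3.2 and the global step in Section 3.3. Section 3.4 gives the lower bound. Conditions 2.1–2.4 are assumed throughout, with $\sigma,h\le c_0$.

Two reductions are made for the upper bound. First, we may center $F$ and $E$. This translates $f$, leaves $\|f\|_{C^s}\le2K$, and does not increase $\|E\|_2$. Second, we may assume that

$$\tau:=\sigma^{2/(2s+d)}\ge h. \tag{3.1}$$

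Otherwise we raise $\sigma$ to $h^{s+d/2}$. Since $\Lambda(N)\le CN^{d/2}$, we always have $\sigma\Lambda(N)\le C\tau^s$, so the new value of $\omega$ is at most $Ch^s$. The same inequality shows that $\omega\to0$ as $c_0\to0$, uniformly in $D$. Condition 2.4 forces $nh^d\ge1/K$, so (3.1) implies

$$n^{-2s}\le C\sigma. \tag{3.2}$$

### 3.1 The Covering

**Lemma 3.1** *The indices can be divided into* good *and* bad *ones, with $\lesssim\sigma^2n$ bad ones, and points $\xi_a\in\Omega$ can be chosen, so that the following hold.*

*(a) We have $|\mathcal A|\lesssim1$, and the open balls of radius $2r$ about the $\xi_a$ cover $\Omega$.*

*(b) For good $i$,*

$$|x_i-\xi_a|\le3r\ \Rightarrow\ i\in P_a,\qquad i\in P_a\cup L_a\ \Rightarrow\ |x_i-\xi_a|\le5r,$$

$$|x_i-\xi_a|\le7r\ \Rightarrow\ i\in P_a^+\ \Rightarrow\ |x_i-\xi_a|\le9r .$$

*(c) If $i\in P_a$ and $j\in L_a$ are good, the segment $[x_i,x_j]$ lies in $\Omega$.*

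*(d) Let $X_{P_a}$ and $X_{L_a}$ be the centered matrices of the parameters indexed by $P_a$ and $L_a$. Both have $d$th singular value $\gtrsim\sqrt n$.*

*(e) We have $\mathcal R(V)\subset\mathcal R(\Pi)$ and $s_d(V^T\nabla f(\xi_a))\ge3/4$.*

See Appendix A.2 for the proof. Part (c) is what removes the need for convexity.

### 3.2 Local Coordinates

Fix $a$ and write $\xi=\xi_a$. Choose a constant $r_1\le1/(2K)$, depending only on $(d,s,K)$, such that $\|\nabla f(x)-\nabla f(\xi)\|_2\le1/4$ on $B(\xi,r_1)$. On this ball define the chart $U$ and the fitting error $g$ by

$$U(x)=V^T(f(x)-z_a),\qquad g=\widetilde\phi\circ U-f .$$

Let $G$ be the matrix whose rows are the $g(x_i)$ with $|x_i-\xi|\le7r$.

**Lemma 3.2** *We have $\|g\|_{C^s}\le C$ and $\|G\|_2\lesssim\sigma\sqrt n$. Moreover, $|g|\lesssim\tau^s$ on $\Omega\cap B(\xi,6r)$.*

The effect of $g$ on distances is measured by the seminorm

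$$|w|_*=\|\langle w,f\rangle\|_{C^2(B(\xi,r_1/2))},\qquad w\in\mathbb R^D,$$

which satisfies $|w|_*\le C|w|$. Put $H(x)=|g(x)|_*+\|\nabla g(x)\|_2^2$.

**Lemma 3.3** *For $x,x'\in B(\xi,5r)$,*

$$\big|\delta(U(x),U(x'))^2-|x-x'|^2\big|\le C\Big(H(x)+H(x')+\int_0^1H((1-t)x+tx')\,dt\Big).$$

The function $\Lambda$ enters through the next lemma.

**Lemma 3.4** *For every matrix $W$ with rows $w_i\in\mathbb R^D$, and every $N\ge1$,*

$$\Big(\sum_i|w_i|_*^2\Big)^{1/2}\le C\Lambda(N)\|W\|_2+CN^{2-s}\|W\|_F .$$

Let $Q_a$ be the orthogonal projector onto the span of $\mathbf 1$ and the columns of $X_{P_a}$. Its range consists of the affine functions of the true parameters on the patch.

**Theorem 3.5** *For every $a\in\mathcal A$, we have $\|\widetilde Q_a-Q_a\|_2\lesssim\omega$.*

These four results are proved in Appendices A.3–A.6.

### 3.3 Global Alignment

Let $M=\sum_aS_a(I-Q_a)S_a^T$, and let $\ell_{\min}$ be its smallest nonzero eigenvalue.

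**Lemma 3.6** *The null space of $M$ consists of the vectors $(p(x_i))_{i\in P}$ with $p$ affine, and $\ell_{\min}\gtrsim1$.*

**Theorem 3.7 (Main Theorem)** *Let $d\ge1$, $s\ge2$ and $K\ge1$. There are constants $c_0,C_1>0$, depending only on $(d,s,K)$, with the following property. For all $D>d$ and $0<\sigma,h\le c_0$, and every instance satisfying Conditions 2.1–2.4, the output of the algorithm of Section 2.7 satisfies*

$$\|\tan(\mathcal R(\widetilde X),\mathcal R(X))\|_2\le C_1\big(\sigma\Lambda(N)+h^s\big).$$

*For fixed $(d,s,K)$, an output with this guarantee can be computed in time polynomial in $n$ and $D$.*

Both results are proved in Appendix A.7.

### 3.4 Optimality

**Theorem 3.8** *Let $d\ge1$ and $s\ge2$. There are constants $K_0,c_0,c_1>0$, depending only on $(d,s)$, such that for $K\ge K_0$, $D>d$ and $0<\sigma,h\le c_0$,*

$$\mathcal E(\sigma,D,h)\ge c_1\big(\sigma\Lambda(N)+h^s\big).$$

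The proof is in Appendix A.8. It uses only rectangular domains, so assuming convexity would not improve the rate.

## 4 Particular Kinds of Error

In this section Conditions 2.2–2.4 hold and $h\le c_0$. Let $\omega_\infty(\sigma)$ denote $\omega$ with $N=\sigma^{-2/(2s+d)}$. It bounds $\omega$ for every $D$. The proofs are in Appendix A.9.

The first case includes errors that are individually small, as in [14].

**Corollary 4.1** *Suppose that $\|E\|_F\le\sigma\sqrt n$ with $\sigma\le c_0$. If step (2) minimizes the Frobenius norm, the loss is $\lesssim\sigma+h^s$. For $K\ge K_0$ this order is optimal.*

Often only an approximate matrix of inner products is available, for instance a noisy kernel matrix.

**Corollary 4.2** *Let $Y$ satisfy Condition 2.1. Suppose that we observe only a symmetric matrix $\Gamma$ with $\|\Gamma-YY^T\|_2\le\kappa n$. If $\sigma+\sqrt{2\kappa}\le c_0$, then $\mathcal R(X)$ can be estimated from $\Gamma$ with loss $\lesssim\omega_\infty(\sigma+\sqrt{2\kappa})$.*

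**Corollary 4.3** *Let the entries of $E$ be jointly Gaussian and centered, with covariance at most $\sigma_0^2I_{nD}$. Each statement below holds with probability at least $1-3e^{-n/2}$, provided that the argument of $\omega_\infty$ is at most $c_0$.*

*(a) The loss of the algorithm is $\lesssim\omega_\infty\big(\sigma_0(2+\sqrt{D/n})\big)$.*

*(b) If the covariance equals $\sigma_0^2I_{nD}$, with $\sigma_0$ known, and $D\ge5n$, then a loss $\lesssim\omega_\infty\big(7\sigma_0(D/n)^{1/4}\big)$ is attainable.*

For $s>s_*$ and $D\le n$, part (a) gives a loss $\lesssim\sigma_0+h^s$, even though the errors may have length about $\sigma_0\sqrt D\gg1$. For white noise of known level, the two parts give consistency whenever $h\to0$, $\sigma_0\to0$ and $\sigma_0^4D/n\to0$. The last two conditions are those of the corresponding linear problem [7].

## 5 Discussion

As far as we know, (1.2) is the first sharp perturbation bound for manifold learning in which the errors are restricted only in spectral norm. We list what it leaves open (Section 5.1), and then compare it with earlier work (Section 5.2).

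### 5.1 Open Questions

The parameters supplied by the proof are far too conservative for computation, and we report no simulations. It would be useful to know whether a simpler method, such as truncated PCA followed by LTSA, attains (1.2) for some $s$.

We have not treated $1<s<2$, domains with re-entrant corners, or manifolds with intrinsic curvature.

Theorem 3.8 concerns worst-case errors and sample positions. We do not claim that the rates in Corollary 4.3 are optimal, or that $h^s$ is optimal for random samples.

### 5.2 Relation with Existing Works

The loss, and the division of the analysis into a local and a global step, are taken from Huo and Smith [14]; see also [20]. Li, Li and Ye [17] bound the smallest nonzero eigenvalue of an alignment matrix. Lemma 3.6 is an elementary bound of that kind.

Among deterministic results, Arias-Castro, Javanmard and Pelletier [5] give perturbation bounds for classical scaling and trilateration, and apply them to ISOMAP. These bounds start from approximately correct distances, which (1.1) does not supply. Ageev and Aizenbud [2] bound the change in the invariant subspaces of a graph Laplacian under arbitrary errors, each small compared with the bandwidth.

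Arias-Castro and Chau [4] obtain the optimal rate $h^2$ for noiseless $C^2$ data on a convex domain. Aamari, Berenfeld and Levrard [1] treat the estimation of distances at higher smoothness. The term $h^s$ in (1.2) is to be expected from these papers. Our contribution is the term $\sigma\Lambda(N)$.

Errors of large length have been studied under probabilistic assumptions, such as independence across observations, in [11, 12, 13, 16, 25]. The deterministic condition (1.1) has a precedent in the work of Kumar and Kannan [15] on clustering.

Several of our ingredients are borrowed.

- PCA is used as a preliminary reduction in [13], and spectral embedding is followed by ISOMAP in [25].
- Step (3) is a form of landmark scaling [10] applied to geodesic distances [22]. Computing these distances on a reconstructed surface is the approach of [4].
- Step (4) is from [26].
- Lemma 3.4 adapts Bernstein's proof of the absolute convergence of Fourier series [27, Chapter VI].
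- Lemma A.1 is a sampling inequality of a type familiar from scattered data approximation [24]. Its use with a maximal function follows the pointwise interpolation inequalities of [18].
- Adding length by small, fast spirals goes back to Nash [19].

## 6 Conclusion

For evenly sampled $C^s$ isometric embeddings of regular domains, with $s\ge2$, we have determined up to constants how accurately the parametrization can be recovered when the errors are small in spectral norm. Recovery is possible in every ambient dimension. It is as stable as in the linear case exactly when $s>2+d/2$. The best possible accuracy is attained by an invariant subspace of an alignment matrix.

## A Proofs

### A.1 Tools

We use three standard results.

**(T1)** (Wedin [23].) Let $W$ have rank $d$. The sine of the largest angle between its column space and the span of the $d$ leading left singular vectors of $W+R$ is at most $2\|R\|_2/s_d(W)$. The same holds for the row space and the right singular vectors.

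**(T2)** (Jackson's estimates; see [27] for $d=1$.) Fix a smooth even function $\chi$ that is supported in $[-1,1]^d$ and equals $1$ near $0$. Let $T_N$ multiply the $k$th Fourier coefficient by $\chi(k/N)$. For $2\pi$-periodic $v$ with $\|v\|_{C^s}\le1$, and for $N\ge1$,

$$\|T_Nv\|_{C^s}\le C,\qquad \|v-T_Nv\|_\infty\le CN^{-s},\qquad \|v-T_Nv\|_{C^2}\le CN^{2-s}.$$

In any dimension these follow from Taylor's formula, since $T_N$ is convolution with a rescaled Schwartz kernel of integral one whose higher moments vanish. Applying them to $\langle w,v\rangle$ gives the same bounds for vector-valued $v$, with constants independent of $D$.

**(T3)** The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R^d)$ [21, Chapter I].

By recentering a ball at one of its sample points, we also obtain from Condition 2.4 that

$$\#\{i:x_i\in B(x,\rho)\}\le Cn\rho^d\qquad(x\in\mathbb R^d,\ \rho\ge h). \tag{A.1}$$

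**Lemma A.1** *There is a constant $C_0\ge1$ with the following property. Let $x\in\Omega$ and $C_0h\le\rho\le1$. Let $v:B(x,\rho)\to\mathbb R^D$ be of class $C^s$, and let $|\cdot|_\bullet\le|\cdot|$ be a seminorm. Then*

$$|v(x)|_\bullet+\rho\max_{|e|=1}|\nabla v(x)e|_\bullet\le\frac C{n\rho^d}\sum_{x_i\in B(x,\rho)}|v(x_i)|_\bullet+C\rho^s[v]_s. \tag{A.2}$$

*Proof.* A seminorm is the supremum of the linear functionals that it dominates, so we may take $v$ scalar. By Taylor's formula, we may take it to be a nonzero polynomial $p$ of degree at most $q$. Normalize so that $\max_{B(x,2\rho)}|p|=1$. Then $|\nabla p|\le C/\rho$ on that ball.

Let $Z=\{|p|\le2\kappa\}\cap B(x,2\rho)$. After rescaling, the normalized polynomials form a compact set, and each has a zero set of measure zero. Hence $\operatorname{vol}(Z)/\rho^d\to0$ as $\kappa\to0$, uniformly in $p$.

Take $C_0\ge C/\kappa$. If $x_i\in B(x,\rho)$ and $|p(x_i)|\le\kappa$, then $B(x_i,h)\subset Z$. By (A.1), no point lies in more than $Cnh^d$ of these balls. So there are at most $Cn\operatorname{vol}(Z)$ such indices, and we fix $\kappa$ to make this number at most $n\rho^d/(2K)$. At least $n\rho^d/(2K)$ sample points in $B(x,\rho)$ then have $|p(x_i)|>\kappa$, which proves (A.2). ∎

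For an affine function $p$ the last term of (A.2) vanishes. Let $S$ consist of all but at most $cn\rho^d$ of the indices with $x_i\in B(x,\rho)$. For small $c$, the omitted terms can be absorbed into the left side. With the Cauchy–Schwarz inequality, this gives

$$\rho|\nabla p|\le\max_{B(x,\rho)}|p|\le\frac C{n\rho^d}\sum_{i\in S}|p(x_i)|\le C\Big(\frac1{n\rho^d}\sum_{i\in S}p(x_i)^2\Big)^{1/2}. \tag{A.3}$$

### A.2 Proof of Lemma 3.1

*Good indices.* Call $i$ good if $|\Pi\varepsilon_i|\le\eta$. Since $\|E\Pi\|_F^2\le m\sigma^2n$, there are at most $m\sigma^2n/\eta^2$ bad indices. We take $c_0$ so small that this number is below $nr^{2d+2}$. For small $r$ it is then below $n\eta^d/(2K)$. Also, (A.3) applies to the good indices in any ball of radius $r$ or $\theta r/2$ centered in $\Omega$.

By Weyl's inequality and $\|F\|_F\le K\sqrt n$,

$$\|F(I-\Pi)\|_2\le s_{m+1}(Y)+\|E\|_2\le\sqrt n\,(K/\sqrt m+2\sigma).$$

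Suppose that $\langle w,f(x)\rangle>\eta$ for some $x\in\Omega$ and some unit vector $w\in\ker\Pi$. Then $\langle w,f(x_i)\rangle>\eta/2$ for at least $n(\eta/2)^d/K$ indices. This contradicts the last display when $m$ is large and $c_0$ is small. Thus $|(I-\Pi)f|\le\eta$ on $\Omega$, and

$$|z_i-f(x_i)|\le2\eta\qquad\text{for good }i.$$

*Parts (a) and (b).* If $i$ and $j$ are good and $|x_i-x_j|\le\eta$, then $|z_i-z_j|\le5\eta$. Hence every good index is dense.

For each $a\in\mathcal A$ there is a good $j$ with $|z_a-z_j|\le5\eta$. Put $\xi_a=x_j$, so that $|z_a-f(\xi_a)|\le7\eta$. The points $\xi_a$ are $r/2$-separated, and so $|\mathcal A|\lesssim1$.

Let $i$ be good, with $\min\{|z_i-z_a|,|x_i-\xi_a|\}\le9r$. Condition 2.3 gives $|x_i-\xi_a|\le10Kr$. With $J=\nabla f(\xi_a)$, Taylor's formula yields

$$z_i-z_a=J(x_i-\xi_a)+O(r^2). \tag{A.4}$$

The columns of $J$ are orthonormal, and we will have $\theta\le1/4$. This proves (b).

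Every $x\in\Omega$ is within $\eta$ of a good $x_i$. By the maximality of $\mathcal A$, some $a$ has $|z_i-z_a|\le r$. Then $|x-\xi_a|\le r+O(r^2)<2r$, which proves (a).

*Part (c).* Let $\bar x$ be the mean of the $x_i$ over the good $i\in P_a$. Take $b\in\partial\Omega\cap B(\xi_a,6r)$, with $\nu$ as in Condition 2.2. The affine function

$$p(x)=144Kr^2-\langle x-b,\nu\rangle$$

is nonnegative at these $x_i$, of which there are at most $Cnr^d$. Applying (A.3) on $B(\xi_a,r)$ gives $p(\bar x)\ge4\theta r$, where $\theta\in(0,1/4]$ depends only on $(d,s,K)$. This defines $\theta$. For small $r$ it follows that

$$\langle b-x',\nu\rangle\ge\theta r\qquad\text{for all }x'\in B(\bar x,2\theta r). \tag{A.5}$$

Take such an $x'$, and take $x\in\Omega\cap B(\xi_a,6r)$. Suppose that the half-open segment $(x,x']$ contains a boundary point $b$. Then $b\ne x'$ by (A.5), and $x-b$ is a positive multiple of $b-x'$. Therefore

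$$\frac\theta{12}|x-b|\le\langle x-b,\nu\rangle\le K|x-b|^2\le12Kr|x-b|,$$

which is impossible for small $r$. So the segment $(x,x']$ misses $\partial\Omega$.

Choosing $x$ in the interior of $\Omega$ shows that $x'$ is interior. It follows that $[x,x']\subset\Omega$ for every $x\in\Omega\cap B(\xi_a,6r)$. In particular, $\bar x\in\Omega$.

The bad indices form a fraction $O(r^2)$ of $P_a$. Averaging (A.4) therefore gives $\bar z_a-z_a=J(\bar x-\xi_a)+O(r^2)$. Hence, for good $j$,

$$|x_j-\bar x|\le\theta r/2\ \Rightarrow\ j\in L_a\ \Rightarrow\ |x_j-\bar x|\le2\theta r .$$

This proves (c).

*Part (d).* Apply (A.3) to affine functions with unit gradient, on the balls $B(\xi_a,r)$ and $B(\bar x,\theta r/2)$.

*Part (e).* For $i\in P_a$, put $x_i'=x_i$ if $i$ is good and $x_i'=\xi_a$ otherwise. By (A.4) and the bound on the number of bad indices,

$$\sum_{i\in P_a}|z_i-z_a-J(x_i'-\xi_a)|^2\le Cnr^{d+4}.$$

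By (A.3), the centered matrix with rows $Jx_i'$ has $d$th singular value at least $c(nr^{d+2})^{1/2}$. By (T1), the angle between $\mathcal R(V)$ and $\mathcal R(J)$ is $O(r)$. The $d$ leading singular values of the centered $z_i$ are also positive, so $\mathcal R(V)\subset\mathcal R(\Pi)$. ∎

### A.3 Proof of Lemma 3.2

By Lemma 3.1(e) and the choice of $r_1$,

$$\tfrac12|x-x'|\le|U(x)-U(x')|\le|x-x'|\qquad\text{on }B(\xi,r_1).$$

By the inverse function theorem, the image of this ball contains $B(U(\xi),r_1/2)$. Since $|U(\xi)|\le7\eta$, it contains $B(0,r_1/3)$. There we can write

$$f\circ U^{-1}(u)=z_a+Vu+\psi_0(u),\qquad V^T\psi_0=0,\qquad\|\psi_0\|_{C^s}\le C.$$

Multiply $\psi_0$ by a smooth cutoff that equals $1$ on $B(0,r_1/4)$ and is supported inside $B(0,r_1/3)$. Extend the product periodically and apply $T_{n^2}$. By (T2), the result $\psi_1$ has $C^s$ norm bounded by a constant, which we take as $A$. By (3.2), $|\psi_1-\psi_0|\le C\sigma$ on $B(0,r_1/4)$. Let $\phi_1$ be the corresponding competitor in step (2).

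For $i\in P_a^+$ we have $u_i=V^T(z_i-z_a)$, so $|u_i|\le8r$. If $i$ is also good, then $u_i=U(x_i)+V^T\varepsilon_i$, and hence

$$|f(x_i)-\phi_1(u_i)|\le C(|V^T\varepsilon_i|+\sigma).$$

If $i$ is bad, the left side is at most $C$. Moreover,

$$\sum_i|V^T\varepsilon_i|^2\le d\sigma^2n. \tag{A.6}$$

The residual matrix of $\phi_1$ therefore differs from a submatrix of $E$ by a matrix of Frobenius norm $\lesssim\sigma\sqrt n$. By minimality, the residual matrix of $\widetilde\phi$ has spectral norm $\lesssim\sigma\sqrt n$.

The chain rule gives $\|g\|_{C^s}\le C$. The bad rows of $G$ thus have Frobenius norm $\lesssim\sigma\sqrt n$. Each good row has its index in $P_a^+$, and

$$g(x_i)=[\widetilde\phi(U(x_i))-\widetilde\phi(u_i)]-[y_i-\widetilde\phi(u_i)]+\varepsilon_i .$$

The first bracket has length at most $C|V^T\varepsilon_i|$. Hence $\|G\|_2\lesssim\sigma\sqrt n$.

Finally, let $x\in\Omega\cap B(\xi,6r)$, and let $w$ be a unit vector. Apply (A.2) with the seminorm $|\langle w,\cdot\rangle|$ and with $\rho=C_0\tau$, which lies in $[C_0h,r]$. This gives

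$$|\langle w,g(x)\rangle|\lesssim(n\tau^d)^{-1/2}|Gw|+\tau^s\lesssim\sigma\tau^{-d/2}+\tau^s=2\tau^s .\qquad∎$$

### A.4 Proof of Lemma 3.3

The form of $\widetilde\phi$ gives $|u-u'|\le|\widetilde\phi(u)-\widetilde\phi(u')|\le C|u-u'|$. A shortest curve from $U(x)$ to $U(x')$ therefore exists and stays in $B(0,Cr)$. For small $r$, it equals $U\circ\gamma$ for a curve $\gamma:[0,1]\to B(\xi,r_1/2)$. Parametrize it so that $(f+g)\circ\gamma$ has constant speed. Then $|\gamma'|\le Cr$.

Let $\gamma_0(t)=(1-t)x+tx'$ and $\ell=|x-x'|\le10r$. Write $f_\gamma,g_\gamma$ for the compositions of $f,g$ with $\gamma$, and $f_0,g_0$ for their compositions with $\gamma_0$. Put

$$\Theta=\int_0^1\langle f_0',g_0'\rangle,\qquad\lambda^2=\int_0^1\|\nabla g(\gamma_0)\|_2^2,\qquad\mu^2=\int_0^1|\gamma'-\gamma_0'|^2 .$$

Abbreviate $\delta=\delta(U(x),U(x'))$. Comparison with $\gamma_0$ gives

$$\delta^2\le\int|f_0'+g_0'|^2\le\ell^2+2\Theta+\lambda^2 .$$

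For the reverse inequality, the isometry of $f$ gives $\int|f_\gamma'|^2=\int|\gamma'|^2=\ell^2+\mu^2$. The two curves have the same endpoints, so integration by parts yields

$$\int\langle f_\gamma',g_\gamma'\rangle-\Theta=\int\langle f_\gamma'-f_0',g_\gamma'\rangle-\int\langle f_0'',g_\gamma-g_0\rangle .$$

We have $\sup|\gamma-\gamma_0|\le\mu$, and $\nabla f$ and $\nabla g$ are $C$-Lipschitz. Hence

$$\|f_\gamma'-f_0'\|_{L^2}\le C\mu,\qquad\|g_\gamma'\|_{L^2}\le Cr(\lambda+\mu),$$

$$|f_0''|\le Cr^2,\qquad\|g_\gamma-g_0\|_{L^2}\le C\mu(\lambda+\mu).$$

For small $r$ it follows that

$$\delta^2=\int|f_\gamma'+g_\gamma'|^2\ge\ell^2+\mu^2+2\Theta-Cr\mu(\lambda+\mu)\ge\ell^2+2\Theta-\lambda^2 .$$

Thus $|\delta^2-\ell^2|\le2|\Theta|+\lambda^2$. Finally,

$$\Theta=\big[\langle f_0',g_0\rangle\big]_0^1-\int\langle f_0'',g_0\rangle .$$

For every $w$, both $|\langle f_0'(t),w\rangle|$ and $|\langle f_0''(t),w\rangle|$ are at most $C|w|_*$ wherever the derivatives exist. Taking $w=g_0(t)$ completes the proof. ∎

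### A.5 Proof of Lemma 3.4

By a cutoff, choose a $2\pi$-periodic map $f^\sharp$ that equals $f$ on $B(\xi,r_1/2)$ and has $\|f^\sharp\|_{C^s}\le C$. Let $\hat f_k\in\mathbb C^D$ be its Fourier coefficients. Splitting $f^\sharp$ into $T_Nf^\sharp$ and a remainder, we get from (T2)

$$|w|_*\le C\sum_{|k|_\infty\le N}(1+|k|^2)\,|w^T\hat f_k|+CN^{2-s}|w| .$$

By Minkowski's inequality and $|W\hat f_k|\le\|W\|_2|\hat f_k|$, it suffices to prove that

$$\sum_{|k|_\infty\le N}(1+|k|^2)|\hat f_k|\le C\Lambda(N). \tag{A.7}$$

For $j\ge0$, put

$$e_j=2^{js}\Big(\sum_{2^j\le|k|_\infty<2^{j+1}}|\hat f_k|^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, the left side of (A.7) is at most

$$C+C\sum_{2^j\le N}2^{j(s_*-s)}e_j .$$

Parseval's identity, applied to $f^\sharp-T_{2^j}f^\sharp$, gives $e_j\le C$. This proves (A.7) except when $s=s_*$ and $d$ is even.

In that case $s$ is an integer, so the weak derivatives of $f^\sharp$ of order $s$ are bounded. Parseval's identity now gives $\sum_je_j^2\le C$. Hence $\sum_{2^j\le N}e_j\le C\sqrt{\log2N}$. ∎

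### A.6 Proof of Theorem 3.5

*The error at the sample points.* For $|x_i-\xi|\le6r$, put

$$\alpha_i=|g(x_i)|,\qquad\beta_i=|g(x_i)|_*+\tau^{s-2}\alpha_i .$$

For other $i$, put $\alpha_i=\beta_i=0$. Lemma 3.2 and the inequality $\|G\|_F\le\sqrt D\|G\|_2$ give

$$\|\alpha\|_n\lesssim\min\{\sqrt D\,\sigma,\ \tau^s\}=\sigma N^{d/2}.$$

Since $\tau\le1/N$, Lemma 3.4 yields

$$\|\beta\|_n\lesssim\sigma\Lambda(N)+\sigma N^{s_*-s}\lesssim\sigma\Lambda(N). \tag{A.8}$$

*The error between the sample points.* Define

$$\mathcal M\beta(x)=\sup_{\rho\ge h}\frac1{n\rho^d}\sum_{x_i\in B(x,\rho)}\beta_i ,$$

and define $\mathcal M\alpha$ in the same way. Let $x\in\Omega\cap B(\xi,5r)$. Inequality (A.2), with $\rho=C_0h$ and a constant multiple of $|\cdot|_*$, gives $|g(x)|_*\le C(\mathcal M\beta(x)+h^s)$.

Next take $\rho=C_0\big(h+(\mathcal M\alpha(x))^{1/s}\big)$. By Lemma 3.2 and (A.1), $\mathcal M\alpha\lesssim\tau^s$. Thus $\rho\lesssim\tau$, and in particular $\rho\le r$. Now (A.2) gives

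$$\|\nabla g(x)\|_2\le C\rho^{-1}\mathcal M\alpha(x)+C\rho^{s-1}\le C\rho^{s-1}.$$

Therefore $\|\nabla g(x)\|_2^2\le C\rho^{s-2}\rho^s\lesssim\tau^{s-2}(h^s+\mathcal M\alpha(x))$. We have shown that

$$H\lesssim\mathcal M\beta+h^s\qquad\text{on }\Omega\cap B(\xi,5r). \tag{A.9}$$

*Averaging over segments.* The function $\mathcal M\beta$ is at most $C$ times the Hardy–Littlewood maximal function of

$$(nh^d)^{-1}\sum_i\beta_i\mathbf 1_{B(x_i,h)}.$$

By (A.1) and the Cauchy–Schwarz inequality, the displayed function has $L^2$ norm at most $C\|\beta\|_n$. So (T3) gives $\|\mathcal M\beta\|_{L^2}\le C\|\beta\|_n$.

We also have $\mathcal M\beta(x)\le2^d\mathcal M\beta(x')$ whenever $|x-x'|\le h$. Fix $i$ and $t\in[1/2,1]$. By (A.1), no point lies in more than $Cnh^d$ of the balls $B((1-t)x_i+tx_j,h)$, $j=1,\dots,n$. Averaging over these balls gives

$$\frac1n\sum_j\mathcal M\beta((1-t)x_i+tx_j)^2\le C\|\mathcal M\beta\|_{L^2}^2 .$$

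For $t<1/2$ we exchange $i$ and $j$. Hence, for every $t\in[0,1]$,

$$\frac1{n^2}\sum_{i,j}\mathcal M\beta((1-t)x_i+tx_j)^2\le C\|\beta\|_n^2. \tag{A.10}$$

*The local subspace.* Let $i\in P_a$ and $j\in L_a$ be good. By Lemma 3.1, their segment lies in $\Omega\cap B(\xi,5r)$, where (A.9) holds. Furthermore,

$$\big|\Delta_{ij}-\delta(U(x_i),U(x_j))^2\big|\le C(|V^T\varepsilon_i|+|V^T\varepsilon_j|).$$

There are $\lesssim\sigma^2n^2$ pairs with a bad index. For these, both $\Delta_{ij}$ and $|x_i-x_j|^2$ are at most $C$. Combining Lemma 3.3 with (A.6) and (A.8)–(A.10), we obtain

$$\sum_{i\in P_a,\,j\in L_a}\big(\Delta_{ij}-|x_i-x_j|^2\big)^2\lesssim n^2\omega^2 .$$

Centering the rows and columns of $(|x_i-x_j|^2)$ gives $-2X_{P_a}X_{L_a}^T$. By Lemma 3.1(d), this matrix has column space $\mathcal R(X_{P_a})$ and $d$th singular value $\gtrsim n$. Centering does not increase the Frobenius norm, so (T1) bounds the angle between $\mathcal R(X_{P_a})$ and its estimate by $\lesssim\omega$. For small $c_0$ both spaces are orthogonal to $\mathbf 1$, and the theorem follows. ∎

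### A.7 Proofs of Lemma 3.6 and Theorem 3.7

*Lemma 3.6.* Clearly $M$ annihilates affine functions. Given $v\in\mathbb R^P$, let $p_a$ be its least squares affine fit on $P_a$. Then

$$v^TMv=\sum_a\sum_{i\in P_a}(v_i-p_a(x_i))^2 .$$

Call $a$ and $b$ adjacent if some $x\in\Omega$ is within $2r$ of both $\xi_a$ and $\xi_b$. The good indices in $B(x,r)$ then belong to $P_a\cap P_b$. By (A.3) and the boundedness of $\Omega$,

$$n\max_\Omega|p_a-p_b|^2\lesssim\sum_{i\in P_a\cap P_b}(p_a-p_b)(x_i)^2\le2v^TMv .$$

Since $\Omega$ is connected, Lemma 3.1(a) shows that the adjacency graph is connected and has $\lesssim1$ vertices. Hence $n\max_\Omega|p_a-p_b|^2\lesssim v^TMv$ for all $a,b$. For any fixed $b$, this gives

$$\sum_{i\in P}(v_i-p_b(x_i))^2\lesssim v^TMv,$$

which proves both assertions. ∎

*The bound in Theorem 3.7.* By Theorem 3.5, $\|\widetilde M-M\|_2\lesssim\omega$. We use the argument of Davis and Kahan [9]. Both matrices are positive semidefinite and preserve $\mathbf 1^\perp$, on which $M$ has a $d$-dimensional null space. By Weyl's inequality, the eigenvalues selected in step (4) are at most $\|\widetilde M-M\|_2$.

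Let $v\in\mathcal R(\widetilde X)$ be a unit vector, regarded as an element of $\mathbb R^P$. Then $|Mv|\le2\|\widetilde M-M\|_2$. Let $(p(x_i))_{i\in P}$ be the projection of $v$ onto the null space of $M$. By Lemma 3.6, it is within $\lesssim\omega$ of $v$.

This projection has norm at most one, so (A.3) gives $\max_\Omega|p|\lesssim n^{-1/2}$. Every index outside $P$ is bad, and so $\sum_{i\notin P}p(x_i)^2\lesssim\sigma^2$. Thus $v$, extended by zero, is within $\lesssim\omega$ of the span of $\mathbf 1$ and the columns of $X$. Since $v\perp\mathbf 1$, it is within $\lesssim\omega$ of $\mathcal R(X)$.

Both subspaces have dimension $d$. The sine of their largest angle is therefore $\lesssim\omega$, and for small $c_0$ so is the tangent.

*The running time.* Apart from singular value and eigenvalue decompositions, only the program in step (2) and the distances in step (3) need comment. By (3.2), additive errors of size $n^{-2s}$ in the objective or in the distances do not affect the proof. Nor does it matter if the fitted $\psi$ satisfies only $\|\psi\|_{C^s}\le CA$.

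Impose the bounds that define $\|\psi\|_{C^s}\le A$ only at the points, and pairs of points, of a periodic grid of mesh $cn^{-4}$. The competitor $\psi_1$ remains feasible. By Bernstein's inequality for trigonometric polynomials, a feasible $\psi$ has derivatives of order at most $q$ bounded by $2A$, and derivatives of order $q+2$ bounded by $CAn^4$. Each derivative of order $q$ then differs from its piecewise linear interpolant by a function with supremum and Lipschitz constant at most $CA$. Hence $\|\psi\|_{C^s}\le CA$. Step (2) is now a strictly feasible semidefinite program of polynomial size with bounded variables. It can be solved to the required accuracy in polynomial time.

The metric tensor of $\widetilde\phi$ is $C$-Lipschitz and lies between $I$ and $CI$. Shortest paths on a grid of mesh $\lambda^2$, with edges of length at most $\lambda$ measured in this tensor, therefore give $\delta$ to within $O(\lambda)$. Take $\lambda=cn^{-2s}$. ∎

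### A.8 Proof of Theorem 3.8

In this subsection, constants depend only on $(d,s)$. Unused coordinates of $\mathbb R^D$ are set to zero.

*A family of instances.* Let $t^{(1)},\dots,t^{(n)}$, with $n=p^d$, be the points of the grid $\{2\pi j/p:0\le j<p\}^d$. Suppose that $\Psi:(-1,8)^d\to\mathbb R^D$ satisfies $\|\Psi\|_{C^s}\le C$, $|\Psi(t)-\Psi(t')|\ge|t-t'|$, and

$$\nabla\Psi^T\nabla\Psi=\operatorname{diag}(\varphi'(t_1)^2,\kappa^2,\dots,\kappa^2),$$

where $\varphi(0)=0$, $\varphi'>0$, and $\kappa\ge1$ is constant. Put $\Phi(t)=(\varphi(t_1),\kappa t_2,\dots,\kappa t_d)$. Since $\varphi'=|\partial_1\Psi|\ge1$, both $\Phi$ and $\Phi^{-1}$ have bounded $C^s$ norm. Then

$$\Omega=\Phi([0,2\pi]^d),\qquad f=\Psi\circ\Phi^{-1},\qquad x_i=\Phi(t^{(i)})$$

satisfy Conditions 2.2–2.4 for all $K\ge K_0(d,s)$, provided that $p\ge C/h$.

Take two such maps $\Psi_0,\Psi_1$ whose noiseless data matrices satisfy $\|F_1-F_0\|_2\le\sigma\sqrt n$. The observation $Y=F_1$ is admissible for both. The largest principal angle is a metric, so $\mathcal E$ is at least half the angle between $\mathcal R(X_0)$ and $\mathcal R(X_1)$.

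Suppose that

$$\varphi_1-\varphi_0=\lambda\,(\zeta+o(1))\quad\text{uniformly on the grid}, \tag{A.11}$$

where $o(1)$ refers to $c_0\to0$, and $1,\varphi_0,\zeta$ are linearly independent smooth functions on $[0,2\pi]$. We claim that the angle is at least $c|\lambda|$. Indeed, the first column of $X_1$ has norm at most $C\sqrt n$. It is orthogonal to the last $d-1$ columns of $X_0$, because the grid is a product. By the convergence of Riemann sums, its distance from the span of the first column of $X_0$ is at least $c|\lambda|\sqrt n$.

We use this claim first for metrics of the form

$$\nabla\Psi_j^T\nabla\Psi_j=(1+\epsilon_j)I+t_1^2e_1e_1^T,\qquad0\le\epsilon_j\le C. \tag{A.12}$$

Here $\varphi_j(t)=\int_0^t\sqrt{1+\epsilon_j+v^2}\,dv$. If $\lambda=\epsilon_1-\epsilon_0=o(1)$, then (A.11) holds with $\zeta$ the derivative of $\varphi_0$ with respect to $\epsilon_0$. The ratio $\zeta'/\varphi_0'=1/(2(1+\epsilon_0+t^2))$ is not constant, which gives the linear independence. By compactness, the constant in the claim is uniform in $\epsilon_0$. Hence $\mathcal E\ge c|\epsilon_1-\epsilon_0|$.

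*(i) The bound $c\sigma$.* Take $\Psi_j(t)=(\sqrt{1+\epsilon_j}\,t,\ t_1^2/2)$, with $\epsilon_0=0$ and $\epsilon_1=c\sigma$. Then (A.12) holds and $\|F_1-F_0\|_F\le\sigma\sqrt n$. Thus $\mathcal E\ge c\sigma$. This gives $\mathcal E\ge c\sigma\Lambda(N)$ if $s>s_*$ or $N<8$.

*(ii) The bound $c\sigma\Lambda(N)$ for $s\le s_*$ and $N\ge8$.* Let $\mathcal K=\{k\in\mathbb Z^d:0<|k|_\infty\le N/8\}$. Identify $\mathbb C$ with $\mathbb R^2$, and for $j=0,1$ put

$$\Psi_j(t)=\Big(t,\ t_1^2/2,\ \big((a_k+j\sigma)e^{\mathrm ik\cdot t}\big)_{k\in\mathcal K}\Big),$$

where

$$a_k=\begin{cases}N^{-s-d/2},&s<s_*,\\ |k|^{-d-2},&s=s_*,\ d\text{ odd},\\ |k|^{-d-2}/\sqrt{\log2N},&s=s_*,\ d\text{ even}.\end{cases}$$

The number of real coordinates is at most $d+1+2(3N/8)^d\le N^d\le D$.

Take $p\ge\max\{N,C/h\}$. The vectors $(e^{\mathrm ik\cdot t^{(i)}})_i$, $k\in\mathcal K$, are orthogonal and have length $\sqrt n$. A real linear combination of their real and imaginary parts is the real part of a complex combination whose coefficients have the same norm. Hence $\|F_1-F_0\|_2\le\sigma\sqrt n$.

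We next check smoothness. Consider a map $t\mapsto(b_ke^{\mathrm ik\cdot t})_{k\in\mathcal K}$. Its derivatives of order at most $q$ have squared length at most $\sum b_k^2|k|^{2q}$. Over a distance $\rho$, a derivative of order $q$ has squared increment at most

$$\sum_kb_k^2|k|^{2q}\min\{4,\ |k|^2\rho^2\}. \tag{A.13}$$

The $C^s$ norm is therefore at most $2(\sum b_k^2|k|^{2s})^{1/2}$. This is bounded for $b_k=\sigma$, because $\sigma^2N^{2s+d}\le1$. It is also bounded for $b_k=a_k$ in the first and third cases.

In the second case $s-q=1/2$ and $a_k^2|k|^{2q}=|k|^{-d-1}$. Splitting (A.13) at $|k|=1/\rho$ bounds it by $C\rho$, as required. Thus $\|\Psi_j\|_{C^s}\le C$ in all three cases.

The set $\mathcal K$ and the numbers $a_k$ are invariant under permutations and sign changes of the coordinates of $k$. Hence (A.12) holds with

$$\epsilon_j=\frac1d\sum_k(a_k+j\sigma)^2|k|^2 .$$

In each case $\sum_ka_k|k|^2\asymp\Lambda(N)$. Also, $\sigma\sum_k|k|^2\le C\sigma N^{d+2}\le CN^{s_*-s}$. It follows that $\epsilon_1-\epsilon_0\asymp\sigma\Lambda(N)=o(1)$, and so $\mathcal E\ge c\sigma\Lambda(N)$.

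*(iii) The bound $ch^s$.* Take $p=\lceil C/h\rceil$ and

$$\Psi_j(t)=\big(t,\ t_1^2/2+jp^{-s}(1-\cos pt_1)\big).$$

These maps have bounded $C^s$ norm, and $F_0=F_1$. With $R(t)=\sqrt{1+t^2}$, we have $\varphi_j'(t)=R(t+jp^{1-s}\sin pt)$. Since $s\ge2$,

$$\varphi_1'-\varphi_0'=p^{1-s}R'(t)\sin pt+\tfrac12p^{2-2s}R''(t)\sin^2pt+O(p^{-s-1}).$$

Integrate from $0$ to a grid point $t$, using integration by parts on the oscillating terms. Since $1-\cos pt$ vanishes at both ends and $R'(0)=0$, we get

$$\varphi_1(t)-\varphi_0(t)=-p^{-s}\big(1-\tfrac14p^{2-s}\big)R'(t)+O(p^{-s-1}).$$

This is (A.11) with $\zeta=R'$ and $|\lambda|\ge\frac34p^{-s}$. The ratio $\zeta'/\varphi_0'=R^{-4}$ is not constant. Hence $\mathcal E\ge ch^s$. Together with (i) and (ii), this proves the theorem. ∎

### A.9 Proofs of the Corollaries

*Corollary 4.1.* Condition 2.1 holds, and the argument of Appendix A.3 now gives $\|G\|_F\lesssim\sigma\sqrt n$. Thus (A.8) improves to $\|\beta\|_n\lesssim\sigma$. The rest of the proof is unchanged. Constructions (i) and (iii) of Appendix A.8 satisfy the Frobenius constraint, and they give the lower bound. ∎

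*Corollary 4.2.* Let $\Gamma_+$ be the positive part of $\Gamma$, so that $\|\Gamma_+-YY^T\|_2\le2\kappa n$. Positive semidefinite matrices satisfy $\|W_1^{1/2}-W_2^{1/2}\|_2\le\|W_1-W_2\|_2^{1/2}$ [6, Theorem X.1.1]. Hence

$$\|\Gamma_+^{1/2}-(YY^T)^{1/2}\|_2\le\sqrt{2\kappa n}.$$

After padding with zero columns, $(YY^T)^{1/2}=YO$ for an orthogonal matrix $O$. So $\Gamma_+^{1/2}$ is the data matrix of an instance with mapping $O^Tf$ and error level $\sigma+\sqrt{2\kappa}$. Apply Theorem 3.7. ∎

*Corollary 4.3.* Let $Z$ be an $n\times p$ standard Gaussian matrix. By [8, Theorem II.13], $\|Z\|_2\le\sqrt p+2\sqrt n$ with probability at least $1-e^{-n/2}$. If $p\ge n$, then $s_n(Z)\ge\sqrt p-2\sqrt n$ with the same probability bound. By Anderson's inequality [3], decreasing a Gaussian covariance cannot decrease the probability of a symmetric convex set. This gives (a).

For (b), fix an $n$-dimensional subspace of $\mathbb R^D$ that contains the rows of $F$. Write $E=E_1+E_2$, where the rows of $E_1$ lie in this subspace and those of $E_2$ are orthogonal to it. Then

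$$YY^T=(F+E_1)(F+E_1)^T+E_2E_2^T.$$

With probability at least $1-3e^{-n/2}$,

$$\|E_1\|_2\le3\sigma_0\sqrt n,\qquad\|E_2E_2^T-\sigma_0^2(D-n)I\|_2\le6\sigma_0^2\sqrt{nD}.$$

Apply Corollary 4.2 to $F+E_1$ and $\Gamma=YY^T-\sigma_0^2(D-n)I$. The error level is at most $3\sigma_0+\sqrt{12}\,\sigma_0(D/n)^{1/4}\le7\sigma_0(D/n)^{1/4}$. ∎
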